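# The Regret of On-line Ridge Regression on Marginally Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case regret of on-line ridge regression predicting a marginally stable linear system under bounded adversarial disturbances. With Jordan blocks of size $r$, with $n>r$ states and $m$ inputs, and with the best ridge, the regret has the exact order $T^{(2r+1)/(2r+2)}$. The minimax regret is shown to be much smaller, of order $(rn+m)\ln T$, and to be attainable in polynomial time. The results settle a question left open by Ghai, Lee, Singh, Zhang and Zhang; the main tool is an identity of Zhdanov and Kalnishkan.

## 1 Introduction

Ridge regression, also known as recursive least squares, is the standard way to predict an unknown linear dynamical system. If the system has eigenvalues on the unit circle, its state can grow polynomially. The classical regret bounds [Vov01, AW01] are proportional to the largest squared outcome or prediction error, and they become vacuous.

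Ghai et al. [GLS+20] showed that ridge regression with a large ridge nevertheless has regret $O(T^{(2r+1)/(2r+2)}\ln^3T)$ under bounded adversarial disturbances, where $r$ bounds the sizes of the Jordan blocks. Whether this rate is optimal was left open, even for $r=1$. The question has two readings, and this paper answers both.

For ridge regression the exponent is optimal. Theorem 1 shows that the worst-case regret with a ridge $a\in[1,T]$ has the exact order $a+Ta^{-1/(2r+1)}$, with no logarithmic factors. For the prediction problem itself the exponent is not optimal. Theorem 2 shows that the minimax regret is asymptotically $(rn+m)\ln T$ up to absolute constant factors. The algorithm achieving it needs to know only the dimensions.

We rely on the identity from [ZK11], which equates a weighted on-line loss of ridge regression with the loss of the best regularised fit in hindsight. That paper applies it to bounded outcomes and bounded signals and does not consider dynamical systems. It matters here that it is an equality. In our lower bound ridge regression first gains and then loses an amount of order $T$, and the identity isolates the small difference. In our algorithm the remainder left by the identity is treated as a second regression problem, to which the identity is applied again.

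As far as we know, the bound of [GLS+20] has remained the best for unknown systems with adversarial disturbances; see [MH26] for a recent discussion. Polylogarithmic bounds for stochastic disturbances are given in [GLS+20] and [TP23]. The closest later work is [PZ26], which obtains bounds of logarithmic type for adversarial disturbances by supplying least squares with hints. Its hints use a model of the system or a special structure such as symmetry. Our hints need neither, and Corollary 3 extends them to the partially observed setting of [PZ26].

Several ingredients have earlier sources. Regression with hints appears in [JC24] and [PZ26]. Expressing the state through earlier states is central to [GLS+20] and [TP23]. We do this with polynomials going back to Halász's work on power sums (see [LSV79] and [Mon94, Chapter 5]). Traces of negative powers of the Gram matrix are used as potentials in [GC91] and [CVA20]. Fitting a filter of small norm and commuting it with an ideal filter is an idea from [JN09]. The van Trees inequality was applied to on-line regression in [GGHS19].

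Section 2 describes the setting and recalls the identity. Section 3 states the theorems, and Section 4 draws corollaries. Section 5 shows that the leverages along a trajectory are square-summable. Sections 6 and 7 prove the theorems. Appendix A proves a known fact about polynomials to keep the paper self-contained.

## 2 Marginally Stable Systems and On-line Ridge Regression

### 2.1 Systems

We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Fix integers $n\ge r\ge1$ and $m\ge0$ and a number $C\ge2$. A *system* is a matrix $\Theta=(A\ \ B)$, where $A$ is $n\times n$ and $B$ is $n\times m$, such that
$$\|B\|\le C,\qquad \|A^k\|\le C(k+1)^{r-1},\quad k=0,1,\ldots\tag{1}$$
In particular, the eigenvalues of $A$ lie in the closed unit disc. A *trajectory* consists of states $s_t$, inputs $u_t$ and disturbances $\xi_t$ satisfying
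$$s_{t+1}=As_t+Bu_t+\xi_t,\qquad \|s_1\|,\|u_t\|,\|\xi_t\|\le1 .$$
No probabilistic assumptions are made. All sequences are extended by zeroes to $t\le0$.

A Jordan block $J$ of size at most $r$ with its eigenvalue in the closed unit disc satisfies $\|J^k\|\le\sum_{j<r}\binom kj\le(k+1)^{r-1}$. Thus, after a common rescaling, our setting includes that of [GLS+20], where $A$ is brought to a Jordan form with such blocks by a matrix of bounded condition number. The systems in our lower bounds belong to both settings.

The *signal* on step $t$ is $x_t=(s_t',u_t')'\in\mathbb R^{n+m}$, and the *outcome* is $y_t=s_{t+1}=\Theta x_t+\xi_t$. The learner, who does not know $\Theta$, acts as follows.

**Protocol 1.**

    for t = 1, 2, ...
        observe the signal x_t
        announce a prediction γ_t
        observe the outcome y_t
    endfor

The loss and the *regret* of the learner are
$$\mathrm{Loss}_T=\sum_{t=1}^T\|\gamma_t-y_t\|^2,\qquad R_T=\mathrm{Loss}_T-\sum_{t=1}^T\|\xi_t\|^2 .$$

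### 2.2 Ridge Regression and the Identity

Take a ridge $a>0$ and let
$$V_t=aI+\sum_{i\le t}x_ix_i',\qquad M_t=\min_{F}\Big(\sum_{i\le t}\|Fx_i-y_i\|^2+a\|F\|_F^2\Big).$$
The minimum is attained at $\Theta_t=(\sum_{i\le t}y_ix_i')V_t^{-1}$, and on-line ridge regression predicts $\gamma_t^{\rm RR}=\Theta_{t-1}x_t$. Put
$$d_t=x_t'V_{t-1}^{-1}x_t,\qquad h_t=x_t'V_t^{-1}x_t=\frac{d_t}{1+d_t}.$$
The number $h_t\in[0,1)$ is the *leverage*. It is known before $y_t$ is observed.

**Proposition 1** ([ZK11], Theorem 2 and Lemma 6). *For arbitrary signals and outcomes and every $T$,*
$$\sum_{t=1}^T(1-h_t)\|\gamma_t^{\rm RR}-y_t\|^2=M_T\tag{2}$$
*and $\prod_{t=1}^T(1+d_t)=\det(V_T/a)$.*

The result is stated in [ZK11] for scalar outcomes, and (2) follows by adding over the coordinates. We shall use the consequences
$$\sum_{t=1}^T\|\gamma_t^{\rm RR}-y_t\|^2=M_T+\sum_{t=1}^Th_t\|\gamma_t^{\rm RR}-y_t\|^2\tag{3}$$
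and, since $h_t\le\ln(1+d_t)\le d_t$,
$$\sum_{t=1}^Th_t\le\ln\det(V_T/a)\le\sum_{t=1}^Td_t .\tag{4}$$

Our upper bounds compare the loss with $M_T$, that is, with the best matrix in hindsight. They give bounds on the regret because
$$M_T\le\sum_{t=1}^T\|\xi_t\|^2+a\|\Theta\|_F^2 .\tag{5}$$

## 3 The Regret Bounds

Throughout the paper $p=1/(2r+1)$, $N_0=10n^2$, and
$$\kappa=800(2r+1)C^2n^2(n+m),\qquad D=40C^4N_0^{2r+1},\qquad G=16C^2N_0^{r+1}.$$
For fixed $r$ these constants are polynomial in $n$, $m$ and $C$. We have not tried to optimise them.

**Theorem 1.** *Consider on-line ridge regression with a ridge $a>0$.*

1. *On every trajectory of every system $\Theta$,*
$$\mathrm{Loss}_T\le M_T+1+\Big(11+\frac{2D}a\Big)\kappa a^{-p}\big(T+a\|\Theta\|_F^2\big).$$
2. *Let $n>r$. There is a system, independent of $a$ and $T$, which for all $a>0$ and $T\ge1$ has a trajectory with*
$$R_T\ge\frac{\min(T,\ \bar a+T\bar a^{-p})}{10^5(r+1)^2},\qquad\text{where }\bar a=\max(a,1).$$

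By (1), $\|\Theta\|_F$ is bounded in terms of $n$, $r$ and $C$. Hence for $n>r$ and $1\le a\le T$ the worst-case regret has the exact order $a+Ta^{-p}$.

**Theorem 2.** *Let $\Lambda_T=((2r+1)n+m)\ln(2C^2T)$.*

1. *On every trajectory of every system $\Theta$, the learner following Protocol 2 below satisfies, for all $T$,*
$$\mathrm{Loss}_T\le M_T+\|\Theta\|_F^2+\Lambda_T+G^2\sqrt{\kappa\Lambda_T},$$
*where $M_T$ is taken with $a=1$. In particular, $R_T\le(1+o(1))((2r+1)n+m)\ln T$ uniformly over systems and trajectories.*
2. *Let $n>r$. For all sufficiently large $T$ and every learner there is a trajectory of some system with $R_T\ge\frac1{80}(rn+m)\ln T$.*

Both lower bounds use one coordinate outside the Jordan blocks. We make no claim of optimality for $n=r$.

### 3.1 The Algorithm

The learner combines three predictions. The first is $\gamma_t^{\rm RR}$ with $a=1$. The second comes from ridge regression in which each example is weighted by its leverage:
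$$W_t=I+\sum_{i\le t}h_ix_ix_i',\qquad \tilde\gamma_t=\Big(\sum_{i<t}h_iy_ix_i'\Big)W_{t-1}^{-1}x_t,\qquad g_t=h_tx_t'W_t^{-1}x_t\in[0,1).$$

The third is a hint. For a sequence of vectors $z_t$ and a real *filter* $q=(q_0,\ldots,q_N)$, write $(q*z)_t=\sum_jq_jz_{t-j}$. Let $\mathcal Q$ be the set of filters with $N=N_0$, $q_0=1$ and $\sum_{j\ge1}|q_j|\le5n$. Given $z_1,\ldots,z_t$, choose $c\in\mathcal Q$ minimising $\max_{i\le t}\|(c*z)_i\|$ to within an additive error of 1. The *hint* is
$$\hat z_{t+1}=-\sum_{j\ge1}c_jz_{t+1-j}.\tag{6}$$
Finding $c$ is a second-order cone programme with $O(n^2)$ variables, so it takes polynomial time.

**Protocol 2.**

    for t = 1, 2, ...
        observe x_t
        compute the two ridge predictions and h_t, g_t
        compute the hint (6) for the sequence s_1, ..., s_t
        announce the prediction (7)
        observe y_t
    endfor

The prediction is the convex combination
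$$\gamma_t=(1-h_t)\gamma_t^{\rm RR}+h_t(1-g_t)\tilde\gamma_t+h_tg_t\hat s_{t+1}.\tag{7}$$

## 4 Corollaries

### 4.1 The Best Ridge

**Corollary 1.** *Ridge regression with $a=T^{(2r+1)/(2r+2)}$ satisfies*
$$R_T\le(\|\Theta\|_F^2+11\kappa+o(1))\,T^{(2r+1)/(2r+2)}.$$
*If $n>r$, then for every ridge the worst-case regret is at least $10^{-5}(r+1)^{-2}T^{(2r+1)/(2r+2)}$.*

*Proof.* This value of $a$ solves $a=Ta^{-p}$, so the upper bound follows from Theorem 1 and (5). For any other ridge, one of $\bar a$ and $T\bar a^{-p}$ is at least as large as this value. ∎

For diagonalisable systems with $n\ge2$ the exact order is thus $T^{3/4}$.

### 4.2 A Fixed Ridge on an Infinite Trajectory

With a fixed ridge the worst-case regret is linear in $T$. However, the bad trajectory has to depend on the horizon. The following is an analogue of Corollary 4 of [ZK11] for unbounded signals.

**Corollary 2.** *For every $a>0$ and every infinite trajectory, ridge regression satisfies $\limsup_{T\to\infty}R_T/T\le0$.*

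*Proof.* Lemma 2 below implies that $h_t\to0$. Given $\varepsilon>0$, we have $(1+\varepsilon)(1-h_t)\ge1$ for all large $t$. Hence (2) gives $\mathrm{Loss}_T\le(1+\varepsilon)M_T+O(1)$, and (5) gives $R_T\le\varepsilon T+O(1)$. ∎

### 4.3 Hidden States

Suppose that the learner sees only the inputs and $z_t=Hs_t+\eta_t\in\mathbb R^k$, where $\|H\|\le C$ and $\|\eta_t\|\le1$, and has to predict $y_t=z_{t+1}$. Let $\zeta_t=(z_t',u_t')'$ and fix $\rho\in(0,1)$. We compete with the predictors
$$\sum_{j\ge0}F_j\zeta_{t-j},\qquad\|F_j\|\le C\rho^j.\tag{8}$$
The Luenberger predictor with gain $L$, started from zero, has $F_j=H(A-LH)^j(L\ \ B)$. It is of the form (8), for a suitable $C$, whenever the spectral radius of $A-LH$ is less than $\rho$.

**Corollary 3.** *There is a polynomial-time learner, given only the dimensions, $\rho$ and $T\ge2$, whose loss exceeds that of every predictor (8) by at most $O(\ln^2T)$. The constant depends only on $n,m,k,C$ and $\rho$.*

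*Proof.* Lemma 1 below, with $N=N_0$, provides $q\in\mathcal Q$ such that $\|(q*z)_t\|\le14C^3nN_0^r+6n$ for all $t$. By Lemma 3 the hints (6) have errors $O(1)$.

Let $\ell=\lceil(2n+1)\ln T/\ln(1/\rho)\rceil$. Run ridge regression with $a=1$ on the signals formed by stacking $\zeta_t,\ldots,\zeta_{t-\ell+1}$, and predict $(1-h_t)\gamma_t^{\rm RR}+h_t\hat z_{t+1}$. Convexity, (2) and (4) give
$$\mathrm{Loss}_T\le M_T+O(\ln\det V_T).$$
By (1) we have $\|\zeta_t\|=O(T^r)$ for $t\le T+1$. Hadamard's inequality therefore gives $\ln\det V_T=O(\ell\ln T)$.

To bound $M_T$, substitute $(F_0\ \cdots\ F_{\ell-1})$, whose Frobenius norm is $O(1)$. Truncating (8) to $\ell$ terms changes each prediction by $O(\rho^\ell T^r)$. It therefore changes the total loss by $O(\rho^\ell T^{2r+1})=O(1)$. ∎

## 5 Filters and Leverages

### 5.1 A Filter with Small Coefficients

**Lemma 1.** *For every system and every multiple $N\ge N_0$ of $n$ there is a filter $q=(1,q_1,\ldots,q_N)$ such that*
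$$\sum_{j\ge1}q_j^2\le\frac{20n^2}N,\qquad\sum_{j\ge1}|q_j|\le5n,$$
*and $\|(q*x)_t\|\le14C^2nN^r$ for all $t$ on every trajectory.*

*Proof.* Let $k=N/n\ge10n$. By Proposition 2 in Appendix A there is a real polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$, $\phi(1)=0$ and $|\phi|^2\le e^{10/k}$ on the closed unit disc. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$, counted with multiplicities, and put
$$q(z)=\prod_{i=1}^n\phi(\lambda_iz)=\sum_{j=0}^Nq_jz^j .$$
The coefficients are real and $q_0=1$. Parseval's identity gives
$$\sum_{j\ge1}q_j^2\le e^{10n/k}-1\le\frac{20n}k=\frac{20n^2}N .$$
The Cauchy–Schwarz inequality then gives $\sum_{j\ge1}|q_j|\le\sqrt{20}\,n\le5n$.

Since $\phi(1)=0$, the polynomial $q(z)$ is $\det(I-zA)$ times a polynomial of degree at most $N-n$. Therefore $Q(z)=q(z)(I-zA)^{-1}$ is a matrix polynomial of degree less than $N$. Its coefficients are $Q_j=\sum_{i\le j}q_iA^{j-i}$, so
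$$\sum_{j<N}\|Q_j\|\le6n\sum_{j<N}\|A^j\|\le6CnN^r .$$

The vectors $v_t=s_t-As_{t-1}$ satisfy $\|v_t\|\le2C$ for all integers $t$. As formal power series, $\sum_ts_tz^t=(I-zA)^{-1}\sum_tv_tz^t$. Hence $(q*s)_t=\sum_jQ_jv_{t-j}$, and its norm is at most $12C^2nN^r$. Finally, $\|(q*u)_t\|\le6n$ and $12^2+6^2\le14^2$. ∎

Write $x_t=(q*x)_t-\sum_{j\ge1}q_jx_{t-j}$ and apply the Cauchy–Schwarz inequality. For every vector $w$ and every $N$ as in the lemma we get
$$(w'x_t)^2\le\frac{40n^2}N\Big(\sum_{i<t}(w'x_i)^2+10C^4N^{2r+1}\|w\|^2\Big).\tag{9}$$

### 5.2 The Leverages Are Square-Summable

**Lemma 2.** *On every trajectory and for every $a>0$ we have $1+d_t\le5+D/a$ for all $t$, and*
$$\sum_{t\ge1}h_t^2\le\kappa a^{-p}.$$

*Proof.* For $w=V_{t-1}^{-1}x_t$ we have $w'x_t=d_t=\sum_{i<t}(w'x_i)^2+a\|w\|^2$. Inequality (9) with $N=N_0$ gives $d_t^2\le(4+D/a)d_t$, which proves the first claim.

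For the second claim, fix $t$ and $\nu>0$ and split the spectrum of $V_t$ at $\lambda=10C^4\nu^{2r+1}$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with eigenvalues greater than $\lambda$. Put $w=V_t^{-1}\Pi x_t$ and $\beta=w'x_t$. Then
$$0\le\beta=w'V_tw\le h_t\le1,\qquad\|w\|^2\le\beta/\lambda .$$

We claim that $\beta\le90n^2/\nu$. If $\nu<N_0$, this follows from $\beta\le1$. Otherwise let $N$ be the largest multiple of $n$ not exceeding $\nu$, so that $N\ge N_0$ and $N\ge0.9\nu$. Now (9) gives $\beta^2\le80n^2\beta/N$, and the claim follows.

The remaining eigenvalues contribute at most $\lambda^p\tau_t$ to $h_t$, where $\tau_t=x_t'V_t^{-1-p}x_t$. Thus for every $\nu>0$
$$h_t\le\frac{90n^2}\nu+(10C^4)^p\nu\tau_t .$$
Taking the infimum over $\nu$ and using $p\le1/3$, we get
$$h_t^2\le360n^2(10C^4)^p\tau_t\le800C^2n^2\tau_t .$$

The function $V\mapsto\operatorname{tr}V^{-p}$ is convex on positive-definite matrices, being the trace of a convex function, and its gradient is $-pV^{-1-p}$. The tangent inequality at $V_t$ reads
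$$\operatorname{tr}V_{t-1}^{-p}\ge\operatorname{tr}V_t^{-p}+p\tau_t .$$
Summing over $t$ gives $\sum_t\tau_t\le(2r+1)(n+m)a^{-p}$, which completes the proof. ∎

## 6 Ridge Regression and a Proof of Theorem 1

### 6.1 The Upper Bound

Let $S=T+a\|\Theta\|_F^2$ and $t\le T$. The quadratic function minimised in the definition of $M_{t-1}$ takes at $F=\Theta$ the value
$$M_{t-1}+\|(\Theta-\Theta_{t-1})V_{t-1}^{1/2}\|_F^2 ,$$
and this value is at most $S$. Hence $\|(\Theta_{t-1}-\Theta)x_t\|^2\le Sd_t$. Since $d_t=(1+d_t)h_t$, Lemma 2 gives
$$\|\gamma_t^{\rm RR}-y_t\|^2\le2+2Sd_t\le2+2S(5+D/a)h_t .$$
Using $2h_t\le1/T+Th_t^2$, we obtain
$$\sum_{t=1}^Th_t\|\gamma_t^{\rm RR}-y_t\|^2\le1+(11+2D/a)S\sum_{t=1}^Th_t^2 .$$
Part 1 now follows from (3) and Lemma 2.

### 6.2 The System and the First Trajectory

We use $r+1$ coordinates, with base vectors $e_0,\ldots,e_r$. All other coordinates, the inputs and $B$ are zero. Let
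$$Ae_0=0,\qquad Ae_1=e_1,\qquad Ae_i=e_i+e_{i-1}\quad(2\le i\le r).$$
This is a Jordan block together with a zero block, so (1) holds. Let $R$ be the supremum of $R_T$ over the trajectories of this system.

First take $s_t=e_1$ and $\xi_t=0$ for all $t$. The loss on the first step is 1. By (3) the total loss is at least $M_T=aT/(a+T)$. Therefore
$$R\ge\tfrac12\min(\bar a,T).\tag{10}$$
If $\bar a>T/(64(r+1))$, this already proves Part 2. From now on assume that
$$\bar a\le\frac T{64(r+1)} .$$

### 6.3 The Second Trajectory

We shall teach ridge regression a spurious dependence of coordinate 0 on coordinate 1 while the latter is small. Then we shall make coordinate 1 grow quickly. Let
$$L=\lfloor T/4\rfloor,\qquad\alpha=\sqrt{a/L},\qquad l=\lceil3\bar a^p\rceil,\qquad K=2(r+1)l^2 .$$
Our assumption implies that $L\ge T/5$ and $\alpha\le1/2$. We also have $l\le4\bar a^p$ and $K\le32(r+1)\bar a\le T/2$.

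The trajectory starts with
$$s_{2i-1}=\alpha e_1,\quad s_{2i}=e_0/2\quad(i=1,\ldots,L),\qquad s_{2L+1}=0 .$$
The disturbances needed for this are $e_0/2-\alpha e_1$, $\alpha e_1$ and $0$, all of norm at most 1. Next we put $\xi_t=e_r$ for $2L<t\le2L+K$ and $\xi_t=0$ afterwards. The regret on coordinates $1,\ldots,r$ is at least minus the sum of the squared disturbances there, and so it is at least $-2a-K$.

Let $\omega_t$ and $\delta_t$ be coordinate 0 of $y_t$ and of $\gamma_t^{\rm RR}-y_t$, respectively. Note that $\omega_t$ is also coordinate 0 of $\xi_t$. Put
$$b_t=\sum_{i\le t}\omega_ix_i,\qquad\Delta_t=b_t'V_t^{-1}b_t .$$
The regularised minimum for the scalar outcomes $\omega_1,\ldots,\omega_t$ equals $\sum_{i\le t}\omega_i^2-\Delta_t$. Applying (3) to this coordinate gives
$$R_T\ge\sum_{t=1}^Th_t\delta_t^2-\Delta_T-2a-K.\tag{11}$$

For $t\ge2L$ we have $b_t=(L\alpha/2)e_1$. Hence $\Delta_t=(La/4)\,e_1'V_t^{-1}e_1$, and this does not increase with $t$. The matrix $V_{2L}$ is diagonal and $e_1'V_{2L}e_1=2a$, so $\Delta_{2L}=L/8$.

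### 6.4 The Decay of $\Delta_t$

For $0\le j\le K$ we have $s_{2L+1+j}=\sum_{i=1}^r\binom j{r+1-i}e_i$. Take any $w$ with $w'e_1=1$. Then $P(j)=w'x_{2L+1+j}$ is a polynomial in $j$ of degree $r$ with leading coefficient $1/r!$. Its $r$th finite difference with step $k$ equals $k^r$, so by the Cauchy–Schwarz inequality
$$k^{2r}\le4^r\sum_{i=0}^rP(j+ik)^2 .$$
For $1\le k\le2l^2$, summing over $j=0,\ldots,k-1$ gives $w'V_{2L+(r+1)k}\,w\ge4^{-r}k^{2r+1}$. Since $1/(e_1'V^{-1}e_1)=\min\{w'Vw:w'e_1=1\}$ for a positive-definite $V$, we get
$$\Delta_{2L+(r+1)k}\le\frac{4^{r-1}La}{k^{2r+1}} .$$

We have $l^{2r+1}\ge3\cdot9^ra\ge4^{r+1}a$ and $(2l)^{2r+1}\ge4(r+1)l$. Taking $k=l$ and $k=2l^2$ yields
$$\Delta_{2L+(r+1)l}\le\frac L{16},\qquad\Delta_T\le\Delta_{2L+K}\le\frac L{64(r+1)l}.\tag{12}$$

### 6.5 The Price of a Fast Decay

Let $t>2L$ and $\mu_t=\Delta_{t-1}-\Delta_t$. As $\omega_t=0$, subtracting the identities (2) for the horizons $t$ and $t-1$ gives $\mu_t=(1-h_t)\delta_t^2$. On the other hand,
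$$\mu_t\le\delta_t^2=(b_{t-1}'V_{t-1}^{-1}x_t)^2\le\Delta_{t-1}d_t\le Ld_t/8 .$$
It follows that $h_t\delta_t^2=d_t\mu_t\ge8\mu_t^2/L$.

By (12), the first $(r+1)l$ of the numbers $\mu_t$ add up to at least $L/16$. The Cauchy–Schwarz inequality gives
$$\sum_{t=1}^Th_t\delta_t^2\ge\frac8L\cdot\frac{(L/16)^2}{(r+1)l}=\frac L{32(r+1)l}.$$
Substituting this and (12) into (11), we obtain
$$R\ge\frac L{64(r+1)l}-2a-K\ge\frac{T\bar a^{-p}}{1280(r+1)}-33(r+1)\bar a .$$
Inequality (10) gives $\bar a\le2R$. Therefore
$$\bar a+T\bar a^{-p}\le2R+1280(r+1)\big(1+66(r+1)\big)R\le10^5(r+1)^2R .$$
The same inequalities hold with $R$ replaced by the larger of the regrets on our two trajectories. Theorem 1 is proved. ∎

## 7 A Second Use of the Identity and a Proof of Theorem 2

### 7.1 The Hints Have Bounded Errors

**Lemma 3.** *If some $q\in\mathcal Q$ satisfies $\|(q*z)_t\|\le E$ for all $t$, then the hints (6) satisfy $\|\hat z_{t+1}-z_{t+1}\|\le11nE+5n$.*

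*Proof.* Let $c$ be the filter chosen from $z_1,\ldots,z_t$, and let $v=c*z$. Then $v_{t+1}=z_{t+1}-\hat z_{t+1}$. The choice of $c$ implies that $\|v_i\|\le E+1$ for $i\le t$.

Scalar filters commute, so $q*v=c*(q*z)$ and $\|(q*v)_{t+1}\|\le6nE$. Hence
$$\|v_{t+1}\|\le\|(q*v)_{t+1}\|+\sum_{j\ge1}|q_j|\,\|v_{t+1-j}\|\le6nE+5n(E+1).\qquad∎$$

For the sequence of states, Lemma 1 allows us to take $E=14C^2nN_0^r$. Thus $\|\hat s_{t+1}-y_t\|\le G$ for all $t$.

### 7.2 The Upper Bound

By convexity, the loss of the predictions (7) is at most
$$\sum_{t=1}^T(1-h_t)\|\gamma_t^{\rm RR}-y_t\|^2+\sum_{t=1}^T(1-g_t)h_t\|\tilde\gamma_t-y_t\|^2+G^2\sum_{t=1}^Th_tg_t .\tag{13}$$
The first sum equals $M_T$ by (2).

Ridge regression with $a=1$ on the examples $(\sqrt{h_t}\,x_t,\sqrt{h_t}\,y_t)$ predicts $\sqrt{h_t}\,\tilde\gamma_t$ and has the leverages $g_t$. By (2) again, the second sum equals
$$\min_F\Big(\sum_{t=1}^Th_t\|Fx_t-y_t\|^2+\|F\|_F^2\Big)\le\sum_{t=1}^Th_t+\|\Theta\|_F^2 .$$

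From (1) we get $\|s_t\|\le2C^2t^r$. Hadamard's inequality then gives
$$\ln\det V_T\le n\ln(1+4C^4T^{2r+1})+m\ln(1+T)\le\Lambda_T .$$
The matrix $V_T-W_T$ is positive-semidefinite, so (4) bounds both $\sum_th_t$ and $\sum_tg_t$ by $\Lambda_T$. Since $g_t^2\le g_t$, Lemma 2 yields
$$\sum_{t=1}^Th_tg_t\le\Big(\sum_{t=1}^Th_t^2\Big)^{1/2}\Big(\sum_{t=1}^Tg_t\Big)^{1/2}\le\sqrt{\kappa\Lambda_T}.$$
Substituting these bounds into (13) proves Part 1.

### 7.3 Signals with a Large Determinant

For Part 2 let $b=\lfloor(n-1)/r\rfloor\ge1$ and note that $br\ge n/2$. We use $b$ Jordan blocks of size $r$ with eigenvalue 1, and one further coordinate numbered 0. Any remaining coordinates stay zero.

Take $T\ge b$ and $s_1=0$. Block $i$ receives a single disturbance, equal to $1/2$ in its last coordinate, at time $t_i=\lfloor(i-1)T/b\rfloor+1$. For $t>t_i$ its coordinates are $\frac12\binom{t-t_i-1}j$, $j=0,\ldots,r-1$. If $m>0$, the inputs are
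$$u_t=m^{-1/2}\big((t/T)^r,\ldots,(t/T)^{r+m-1}\big)'.$$
Let $k=br+m$, and let the deterministic vector $v_t\in\mathbb R^k$ consist of the block coordinates and the inputs.

Divide each block coordinate of degree $j$ by $T^j$ and put $t=\lceil\tau T\rceil$. As $T\to\infty$, the coordinates converge boundedly, for almost all $\tau\in[0,1]$, to non-zero multiples of the functions
$$\Big(\tau-\frac{i-1}b\Big)^j\,\mathbf 1_{\{\tau>(i-1)/b\}}\quad(1\le i\le b,\ 0\le j<r),\qquad\tau^r,\ldots,\tau^{r+m-1}.$$
These functions are linearly independent in $L_2[0,1]$. Indeed, restricting a vanishing combination to $(0,1/b)$ eliminates the first block and the inputs, and each subsequent interval eliminates one more block. Their Gram matrix is therefore non-singular. Since $\sum_{j<r}(2j+1)=r^2$, we get
$$\ln\det\sum_{t=1}^Tv_tv_t'=(br^2+m)\ln T+O(1).\tag{14}$$

### 7.4 A Random System

The density $f_\rho(z)=\rho^{-1}\cos^2(\pi z/(2\rho))$ on $[-\rho,\rho]$, extended by zero, is continuously differentiable. It has mean 0 and Fisher information $\pi^2/\rho^2$.

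Draw the coordinates of $\theta\in\mathbb R^k$ from $f_{1/\sqrt k}$ and the numbers $\varepsilon_t$ from $f_{1/2}$, all independently. Let coordinate 0 of $s_{t+1}$ be $\omega_t=\theta'v_t+\varepsilon_t$. Since $\|\theta\|\le1$, the resulting matrices satisfy $\|B\|\le1$ and $\|A^j\|\le2(j+1)^{r-1}$. All disturbances have norm at most 1. We have thus defined a random trajectory of a random system.

Let $\gamma$ be coordinate 0 of the learner's prediction on step $t$. It is a function of $\omega_1,\ldots,\omega_{t-1}$, and its expected regret on this step is $\mathbf E(\gamma-\theta'v_t)^2$. We may assume that this is finite, and we bound it by the van Trees argument.

Let $U$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta,\omega_1,\ldots,\omega_{t-1}$. It is a sum of independent centred terms, so
$$\mathcal I_t=\mathbf E\,UU'=4\pi^2\Big(\frac k4I+\sum_{i<t}v_iv_i'\Big).$$
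Integration by parts in $\theta$ gives $\mathbf E(\gamma-\theta'v_t)U=v_t$. Multiplying by $v_t'\mathcal I_t^{-1}$ and applying the Cauchy–Schwarz inequality, we get
$$\mathbf E(\gamma-\theta'v_t)^2\ge v_t'\mathcal I_t^{-1}v_t .$$

The total regret on the other coordinates is at least $-b/4$. Applying (4) to the signals $v_t$ with the ridge $k/4$, and then using (14), we obtain
$$\mathbf E R_T\ge\frac1{4\pi^2}\ln\det\Big(I+\frac4k\sum_{t=1}^Tv_tv_t'\Big)-\frac b4\ge\frac{rn+m}{8\pi^2}\ln T-O(1).$$
The last term depends only on $n$, $m$ and $r$. Some realisation has regret at least as large as this bound, and $8\pi^2<80$. Theorem 2 is proved. ∎

## Appendix A. A Polynomial with a Prescribed Zero

The following fact goes back to Halász; the extremal polynomials are found in [LSV79]. We give a short proof with a weaker constant.

**Proposition 2.** *For every integer $k\ge1$ there is a real polynomial $\phi$ of degree at most $k$ such that $\phi(0)=1$, $\phi(1)=0$, and $|\phi(z)|^2\le e^{10/k}$ for $|z|\le1$.*

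*Proof.* Let $K=k+1$ and
$$F(\vartheta)=\Big|\frac1K\sum_{j=0}^ke^{ij\vartheta}\Big|^2=\frac{\sin^2(K\vartheta/2)}{K^2\sin^2(\vartheta/2)}.$$
The function $1-F$ is a non-negative even trigonometric polynomial of degree $k$. By the Fejér–Riesz theorem it equals $|\psi(e^{i\vartheta})|^2$ for a real polynomial $\psi$ of degree $k$ with no zeroes in the open unit disc. We have $\psi(1)=0$ and $|\psi|\le1$ on the closed disc.

Consider the standard expansion
$$\frac{K^2}{\sin^2K\varphi}=\sum_{j=0}^{K-1}\frac1{\sin^2(\varphi+j\pi/K)}.$$
At least two of the points $\varphi+j\pi/K$ lie within $\pi/K$ of a multiple of $\pi$, and one of them has $j\ne0$. The sum is therefore at least $1/\sin^2\varphi+K^2/\pi^2$.

Take $\varphi=\vartheta/2$ with $|\vartheta|\le\pi$ and use $|\sin\varphi|\ge|\vartheta|/\pi$. For almost all $\vartheta$ we get $1/F\ge1+K^2\vartheta^2/\pi^4$, and hence $1/(1-F)\le1+\pi^4/(K\vartheta)^2$. Jensen's formula gives
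$$-\ln\psi(0)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\ln\frac1{1-F}\,d\vartheta\le\frac1{2\pi}\int_{-\infty}^{\infty}\ln\Big(1+\frac{\pi^4}{K^2\vartheta^2}\Big)d\vartheta=\frac{\pi^2}K\le\frac{10}k .$$
The polynomial $\phi=\psi/\psi(0)$ has the required properties. ∎
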